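# The Worst-Case Rate of the Dual Information Bottleneck in Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

When the rule $p(y|x)$ is an exponential family with $d$ features, the decoders of the dual Information Bottleneck (dualIB) stay in that family. We ask whether this reduction in dimension also limits how much a representation must remember about its input. Over all finite sources with $d$ features and $I(X;Y)\le I$, we show that the largest rate needed to reach dual distortion $\delta\le 1/2$ is

$$\Big\lfloor \frac d2\Big\rfloor\frac{I}{2\delta}+O\Big(dI+d\log\big(2+I/\delta\big)\Big).$$

The implied constant is absolute, and neither the alphabet sizes nor the parameters are restricted. For the original Information Bottleneck (IB), the same worst case is finite for $d=1$ and infinite whenever $d\ge2$ and $\delta<I$. At distortions up to one nat, the dualIB therefore needs at most $O(d)$ more nats than the IB, whereas the IB can need arbitrarily more than the dualIB.

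## 1 Introduction

The Information Bottleneck (Tishby et al., 1999) compresses an input $X$ into a representation $T$ from which a label $Y$ is predicted. It is a rate-distortion problem with rate $I(X;T)$ and distortion $D[p(y|x)\,\|\,p(y|t)]$. The dualIB of Piran, Shwartz-Ziv and Tishby (2020), which forms Chapter 5 of Shwartz-Ziv (2022), exchanges the two arguments of this divergence.

One motivation for the exchange is structured data. Suppose that the rule is an exponential family in $d$ features of the input, as is the softmax output of a network whose last hidden layer has width $d$. The optimal dual decoder is a geometric mean, so it belongs to the same family. The dualIB equations then close on $d$ expectations, however large the alphabets are. The IB decoder is an arithmetic mean and generally leaves the family.

That result describes the form of the solutions, but not their cost. A few real features can carry any number of bits, and they are a sufficient statistic for both frameworks. It is thus unclear whether the dualIB gains anything in the quantity that a bottleneck is meant to control. We ask:

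> Does the number of features bound the rate that the dualIB needs? Does it bound the rate that the IB needs?

Such a bound must also involve $I(X;Y)$, since one feature can determine a label of arbitrarily large entropy almost exactly. We find that these two numbers suffice for the dualIB, and that for $d\ge2$ they do not suffice for the IB.

### 1.1 Contributions of this work

For finite sources whose rule is an exponential family with $d$ features:

- We determine the worst-case dualIB rate at distortions $\delta\le1/2$. For $d\ge2$ the leading constant is exact as $\delta\to0$ and $I/\delta\to\infty$, uniformly in $d$ (Theorem 1).
- We deduce the worst-case optimum of the dualIB functional for $d\ge2$ and large $\beta$ (Corollary 2).
- We show that the IB has an analogous bound only for $d=1$, and we compare the two rate-distortion curves (Theorem 3 and Corollary 4).
- We show that both frameworks obey the Gaussian rate law if mutual information is replaced by its symmetrized version (Theorem 5).

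## 2 Background

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and logarithms are natural. The letter $C$ denotes absolute constants, which may change from line to line. We write $p_x=p(\cdot|x)$ and, throughout,

$$k=\lfloor d/2\rfloor .$$

A source *has $d$ features* if

$$p_x(y)=h(y)\exp\big(\langle\theta_x,\lambda(y)\rangle-\psi_x\big),\qquad \theta_x,\lambda(y)\in\mathbb R^d, \tag{1}$$

where $h>0$ and $\psi_x$ normalizes. The input distribution is arbitrary. In the notation of Piran et al., $\theta_x=-A(x)$ and $h=1$. Allowing a general $h$ changes none of the worst-case values below, because a rational $h$ can be replaced by repeated labels.

A representation is a discrete variable $T$ with $Y\to X\to T$, together with decoders $q_t$, which are distributions on $\mathcal Y$. The rate-distortion functions of the IB and the dualIB are

$$R(\delta)=\min\{I(X;T):\ \mathbb E\,D[p_X\|q_T]\le\delta\},$$

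$$R^*(\delta)=\min\{I(X;T):\ \mathbb E\,D[q_T\|p_X]\le\delta\}.$$

By Carathéodory's theorem, $|\mathcal X|+2$ values of $T$ suffice, and the minima are attained. The best IB decoder is $p(y|t)$, with distortion $I(X;Y|T)$. The best dual decoder is proportional to $\prod_xp_x^{\,p(x|t)}$ and has the form (1). Our constructions use other decoders, and replacing them by this one can only lower the distortion.

The dualIB functional is

$$\mathcal F^*_\beta=I(X;T)+\beta\,\mathbb E\,D[q_T\|p_X].$$

Let $\mathcal S(d,I)$ be the class of sources with $d$ features and $I(X;Y)\le I$, over all finite alphabets. Our main object is

$$\Phi_d(I,\delta)=\sup_{\mathcal S(d,I)}R^*(\delta).$$

Even its finiteness is not evident. The dual distortion is huge whenever the decoder gives weight to a label that the input nearly excludes, and mutual information does not control how small such probabilities are.

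## 3 The Rate of the Exponential Family dualIB

**Theorem 1.** *For all $d\ge1$, $I>0$ and $0<\delta\le1/2$,*

$$\frac{kI}{2\delta}+\frac{kI}{4}-k\ \le\ \Phi_d(I,\delta)\ \le\ \frac{kI}{2\delta}+Cd\Big(I+\log\big(2+I/\delta\big)\Big).$$

*The upper bound also holds for $1/2<\delta\le1$.*

The upper bound is proved in Appendices A–C and the lower bound in Appendix D. With one feature the rate grows at most logarithmically in $1/\delta$. Each pair of features adds $I/(2\delta)$ to the leading term, and an unpaired feature adds nothing to it. For $d\ge2$, the lower bound also shows that the correction of order $dI$ is needed.

### 3.1 The encoder

The encoder rests on three observations.

First, a dual decoder may omit labels. Omitting a set of $p_x$-probability $\ell$ costs only $-\log(1-\ell)$. We omit, roughly, the labels whose information density $\log(p(y|x)/p(y))$ exceeds a level $L$. If $L$ is spread uniformly over an interval of length $I/\delta$, the mean cost is at most about $\delta$.

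Second, $O(d(I+1))$ nats suffice to name a coarse decoder $q_0$ with $D[q_0\|p_x]\le3$. This divergence is affine in $(\theta_x,\psi_x)$, so reporting its value removes the normalizer from the problem. Each condition $p_x(y)\ge u$ then becomes, up to rounding, a halfspace in $\mathbb R^d$.

Third, each $\theta_x$ lies in only an $O(e^{-L})$ fraction of the relevant halfspaces. The Upper Bound Theorem for polytopes implies that there are only about $e^{kL}$ distinguishable points of this kind. The mean level is about $I/(2\delta)$, which gives the leading term.

### 3.2 The hardest sources

In the matching example the input consists of $k$ long binary strings. The label is usually blank, and occasionally it reveals a prefix, of uniformly random length, of one of the strings. Two features per string realize this rule to any accuracy. Each further bit of a prefix returns the same amount of probability mass to the decoder, so no cut-off is cheap.

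The same example determines the worst case of the functional.

**Corollary 2.** *For $d\ge2$ and $\beta>2kI$,*

$$\sup_{\mathcal S(d,I)}\ \min\mathcal F^*_\beta=\sqrt{2k\beta I}+O\big(dI+d\log(2+\beta I)\big),$$

*with an absolute implied constant.*

The proof is given in Appendix D.

## 4 Comparison with the IB

An IB decoder cannot omit labels. It pays for all the information that a rare label carries, and this changes the answer.

**Theorem 3.**

*(i) If $d\ge2$ and $0<\delta<I$, then $\sup_{\mathcal S(d,I)}R(\delta)=\infty$.*

*(ii) If $d=1$ and $0<\delta\le1$, every source in $\mathcal S(1,I)$ satisfies $R(\delta)\le C(I+1)+2\log(1/\delta)$.*

The comparison between the two curves is therefore one-sided.

**Corollary 4.** *Every source with $d$ features satisfies*

$$R^*(\delta)\le R(\delta)+Cd\qquad(0<\delta\le1).$$

*For each $d\ge2$ and $0<\delta\le1/2$, some such source has $R(\delta)=0$ and $R^*(\delta)\ge k/6$. In the other direction, $R(\delta)-R^*(\delta)$ is unbounded over sources with two features, for each $0<\delta\le1$.*

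The hard examples for both frameworks contain extremely small probabilities. The next result shows that they must. Let

$$J=\mathbb E\,D[p_X\|p_{X'}],$$

where $X'$ is an independent copy of $X$. This is the sum of the mutual information and the lautum information of Palomar and Verdú (2008).

**Theorem 5.** *For every source with $d$ features and every $0<\delta\le J$, there is a representation with*

$$I(X;T)\le\frac d2\log\frac J\delta,\qquad \mathbb E\big(D[p_X\|q_T]+D[q_T\|p_X]\big)\le\delta,$$

*where $q_t=p(y|t)$.*

The proofs of these three results are given in Appendix E. For an isotropic Gaussian input observed in standard Gaussian noise, the sum of distortions in Theorem 5 is the mean squared error. The bound is then the classical Gaussian rate-distortion function.

## 5 Related Work

**Exponential families and the dualIB.** Piran et al. (2020) derived the dualIB equations and their exponential form. Rate-distortion with Bregman divergences was developed by Banerjee et al. (2005), and the Gaussian IB was solved by Chechik et al. (2005). The dual distortion at rate zero is the umlaut information of Girardi et al. (2025). We know of no earlier bound on $R^*$ in terms of $d$ and $I(X;Y)$ alone.

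**Bounds independent of the input alphabet.** Hirche and Winter (2020) and Bhatt et al. (2021) bound the size of nearly sufficient representations in terms of the number of labels. Compton et al. (2026) construct divergence covers for mixture families. In our setting the number of labels is unrestricted, and only the log-probabilities are low-dimensional. Theorem 3(i) shows that this structure, even with bounded $I(X;Y)$, gives no such bound for the IB when $d\ge2$.

**Tools.** The packing estimate in Appendix B is a shallow packing lemma (Dutta et al., 2016). We prove a version with explicit dependence on $d$, using the sampling arguments of Dudley (1978) and Clarkson and Shor (1989). The exponent $\lfloor d/2\rfloor$ also governs the inner approximations of halfspaces of Mustafa and Ray (2017), which are the closest geometric analogue of our decoders.

The trimming lemma in Appendix A follows minimax and Gaussian rounding arguments from robust statistics (Steinhardt et al., 2018; Diakonikolas et al., 2020). Goel et al. (2024) use a related spectral filter. Theorem 5 is a variational version of covariance decay under stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).

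## 6 Discussion and Conclusions

The dimension reduction of the dualIB comes with a bound on its rate. In the worst case, each pair of features costs $I/(2\delta)$ nats to leading order. The IB has no such guarantee once there are two features, because it must account for rare and very informative labels.

These results concern the worst case. By Theorem 5, a source with $R^*(\delta)=R>0$ has $J\ge\delta e^{2R/d}$, so rules with moderate logits are far easier. Our encoder assumes that the source is known, and we make no claim about its running time. We have not determined the exact second-order term in Theorem 1, or the sharp behavior at large distortion.

## Appendix A - Constructing dual decoders

Fix a source in $\mathcal S(d,I)$, and discard inputs of probability zero. Let $\rho$ be the law of $Y$ and let $i_x=D[p_x\|\rho]$, so that $\mathbb E\,i_X\le I$.

Let $\mathcal V$ be the space of functions on $\mathcal Y$ spanned by the constant $1$ and the coordinates of $\lambda$. Define

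$$\|P-Q\|_{\mathcal V}=\sup_{f\in\mathcal V}|P(f>0)-Q(f>0)|.$$

Since $\log(p_x/p_{x'})\in\mathcal V$, we have $\|p_x-p_{x'}\|_{\mathcal V}=\frac12\|p_x-p_{x'}\|_1$.

We use two standard facts. The sets $\{f>0\}$ have VC dimension at most $d+1$ (Dudley, 1978). Hence the empirical distribution $P_n$ of $n$ independent samples from any $P$ satisfies

$$\mathbb E\|P_n-P\|_{\mathcal V}\le c_0\sqrt{(d+1)/n} \tag{2}$$

for an absolute constant $c_0$ (Vershynin, 2018, Theorem 8.3.23).

Next, let $\pi$ be a distribution that does not depend on $x$. If input $x$ draws $T$ from $\pi$ conditioned on a set $K_x$, then

$$I(X;T)\le\mathbb E\,D[p(t|X)\|\pi]=\mathbb E\log\frac1{\pi(K_X)}. \tag{3}$$

The same bound applies conditionally on earlier messages.

**Lemma 6 (trimming).** *If $\|P-Q\|_{\mathcal V}\le\gamma$, there is a function $w:\mathcal Y\to[0,1]$ with $\mathbb E_Pw\ge1-4\gamma$ and*

$$\mathbb E_P[wf^2]\le2\,\mathbb E_Qf^2\qquad\text{for all }f\in\mathcal V. \tag{4}$$

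*Proof.* For $f\in\mathcal V$, the set $\{f^2>t\}$ is a disjoint union of two sets from the definition of $\|\cdot\|_{\mathcal V}$. Integrating over $t\in[0,1]$ gives

$$\mathbb E_P\min(1,f^2)\le\mathbb E_Qf^2+2\gamma .$$

Put $v(y)=(1,\lambda(y))$. For a matrix $A\succeq0$, apply this inequality to $f=\langle G,v\rangle$ and average over $G\sim\mathcal N(0,A)$. A standard normal variable $Z$ has $\mathbb E\min(1,Z^2)=1-\sqrt{2/(\pi e)}>1/2$. Thus $\mathbb E\min(1,sZ^2)\ge\frac12\min(1,s)$ for $s\ge0$, and

$$\mathbb E_P\min(1,v^\top Av)\le2\,\mathbb E_Q[v^\top Av]+4\gamma .$$

The weights $w$ range over a compact convex set, so the minimax theorem gives

$$\max_w\inf_{A\succeq0}\Big\{\mathbb E_P[w(1-v^\top Av)]+2\,\mathbb E_Q[v^\top Av]\Big\}
=\inf_{A\succeq0}\Big\{1-\mathbb E_P\min(1,v^\top Av)+2\,\mathbb E_Q[v^\top Av]\Big\}\ge1-4\gamma .$$

The inner infimum on the left equals $\mathbb E_Pw$ if (4) holds, and $-\infty$ otherwise. ∎

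**Lemma 7 (local decoders).** *Fix an input $x'$, a nonempty set $B\subseteq\mathcal Y$ and $\alpha\in(0,1]$. Let $g=p_{x'}(\cdot|B)$. There is a finitely supported distribution $\pi$ on decoders such that every input $x$ with*

$$g\big(|\log(p_x/p_{x'})|>\alpha\big)\le\alpha^2/16 \tag{5}$$

*satisfies*

$$\pi\big\{q:\ D[q\|p_x]\le-\log p_{x'}(B)+3\alpha\big\}\ge e^{-Cd}.$$

*Proof.* Draw $n=\lceil(32c_0/\alpha)^2(d+1)\rceil$ labels from $g$, and let $Q$ be their empirical distribution. If $\|g-Q\|_{\mathcal V}\le\alpha/8$, take $w$ from Lemma 6 with $P=g$ and output $q=wg/\mathbb E_gw$. Otherwise output $g$. This defines $\pi$.

Let $x$ satisfy (5), and put $f=\log(p_x/p_{x'})$ and $S=\{|f|\le\alpha\}$. All $n$ labels fall in $S$ with probability at least $(1-\alpha^2/16)^n\ge e^{-Cd}$. Given this event, they are independent samples from $g(\cdot|S)$, which is within $\alpha/16$ of $g$ in total variation. By (2) and Markov's inequality, $\|g-Q\|_{\mathcal V}\le\alpha/8$ then holds with conditional probability at least $1/2$.

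When both events occur, $\mathbb E_gw\ge1-\alpha/2$ and $\mathbb E_Qf^2\le\alpha^2$. Therefore $D[q\|g]\le-\log(1-\alpha/2)\le\alpha$, and (4) gives $\mathbb E_qf^2\le4\alpha^2$. It follows that

$$D[q\|p_x]=D[q\|g]-\log p_{x'}(B)-\mathbb E_qf\le-\log p_{x'}(B)+3\alpha .\qquad∎$$

**Lemma 8 (a coarse decoder).** *There is a representation $T_1$ with $I(X;T_1)\le Cd(I+1)$ whose decoder $q_0$ satisfies $D[q_0\|p_X]\le3$ almost surely.*

*Proof.* Let $n=\lceil(256c_0)^2(d+1)\rceil$. Given $n$ labels with empirical distribution $Q$, choose $x'$ to minimize $\|p_{x'}-Q\|_{\mathcal V}$, as in Yatracos (1985). Let $K_x$ be the set of samples for which $\|p_x-p_{x'}\|_1\le1/32$.

By the triangle inequality, $\|p_x-p_{x'}\|_1\le4\|p_x-Q\|_{\mathcal V}$. So (2) gives $p_x^{\otimes n}(K_x)\ge1/2$. Data processing for the indicator of $K_x$ gives

$$n\,i_x\ge\tfrac12\log\frac1{\rho^{\otimes n}(K_x)}-\log2 .$$

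By (3), sending a sample from $\rho^{\otimes n}$ conditioned on $K_x$ costs at most $2nI+\log4$.

Wherever $|\log(p_x/p_{x'})|>1$ we have $|p_x-p_{x'}|\ge p_{x'}/2$. Hence (5) holds with $\alpha=1$ and $B=\mathcal Y$. Lemma 7 and (3) supply $q_0$ for a further $Cd$ nats. ∎

## Appendix B - Packing points that lie in few halfspaces

We use the following consequence of the Upper Bound Theorem (McMullen, 1970): a $d$-dimensional polytope with at most $m$ facets has at most $2\binom mk$ vertices.

**Lemma 9.** *Let $M\ge1$ and $\eta\in(0,1]$, and let $\omega$ be a measure of total mass at most $M$ on closed halfspaces of $\mathbb R^d$. Let $\theta_1,\dots,\theta_N$ be points such that:*

- *the halfspaces containing any given point have mass at most $1$;*
- *for any two points, the halfspaces containing exactly one of them have mass at least $\eta$.*

*Then*

$$\log N\le k\log M+Cd\log\frac{2+\log M}{\eta}.$$

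*Proof.* Put $\tau=(d+\log2N)/\eta$ and $r=d/\tau\le1$. Draw a Poisson sample of halfspaces with intensity $\tau\omega$. Add $d+1$ halfspaces whose complements intersect in a simplex that contains all the points. Perturb the halfspaces so that their boundaries are in general position and avoid the points, without changing which points they contain.

Call $\theta_i$ *isolated* if no other point lies in its cell of the arrangement. By the second assumption, this fails with probability at most $Ne^{-\tau\eta}=e^{-d}/2$. Let $j_i$ be the number of sampled halfspaces containing $\theta_i$. It is Poisson with mean at most $\tau$, so $\mathbb E(1-r)^{j_i}\ge e^{-r\tau}=e^{-d}$.

Let $v_i$ be the lowest vertex of the cell of $\theta_i$, in a generic direction. In general position, a vertex is lowest for only one cell. Thus isolated points have distinct vertices $v_i$.

Now keep each sampled halfspace independently with probability $r$, and keep all the added ones. Let $P$ be the intersection of the closed complements of the kept halfspaces. The point $v_i$ is a vertex of $P$ if the $d$ halfspaces whose boundaries pass through it are kept, and those containing it in their interior are dropped. The latter all contain $\theta_i$, so this has probability at least $r^d(1-r)^{j_i}$. Summing over isolated points,

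$$\mathbb E\,\#\mathrm{vert}(P)\ge\tfrac12Nr^de^{-d}.$$

The number $K$ of sampled halfspaces that are kept is Poisson with mean at most $dM$. The Upper Bound Theorem gives

$$\mathbb E\,\#\mathrm{vert}(P)\le2\,\mathbb E\binom{K+d+1}{k}\le2\sum_{j=0}^k\binom{d+1}{k-j}\frac{(dM)^j}{j!}\le2^{d+2}e^dM^k .$$

Hence $N\le8(2e^2)^dM^kr^{-d}$.

Set $z=1+(\log2N)/d$, so that $1/r=z/\eta$. Taking logarithms gives $z\le a+\log z$, where $a=7+(k/d)\log M+\log(1/\eta)$. Since $\log z\le z/2$, we get $z\le2a$, and then $z\le a+\log2a$. The claim follows from $\log N\le dz$. ∎

## Appendix C - Proof of the upper bound in Theorem 1

Fix $W>0$ and $\alpha\in(0,1]$, and put $\eta=\alpha^3/400$. The representation consists of four messages.

**The coarse decoder.** Send $T_1$ from Lemma 8. It determines $q_0$, and $s_x=D[q_0\|p_x]\le3$ for the actual input.

**The offset and the level.** Let $\sigma$ be $s_x$ rounded up to a multiple of $\eta$. Draw $U$ uniformly from $[0,W]$, independently of everything else, and set $L=\lceil U+2i_x\rceil$. Send $T_2=(\sigma,L)$. We have $\mathbb EL\le W/2+2I+1$. Bounding the entropy of $L$ by that of a geometric variable,

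$$H(T_2)\le\log(3/\eta+2)+\log(1+\mathbb EL)+1 .$$

**A nearby input.** Fix $T_1$ and $T_2$, and put $M=e^{L+3}$ and $\bar\lambda=\mathbb E_{q_0}\lambda$. By (1),

$$s_x=\mathbb E_{q_0}\log(q_0/h)-\langle\theta_x,\bar\lambda\rangle+\psi_x .$$

For all inputs with $\sigma-\eta<s_x\le\sigma$, we therefore have

$$\tilde p_x(y):=e^{s_x-\sigma}p_x(y)=c(y)\,e^{\langle\theta_x,\lambda(y)-\bar\lambda\rangle},\qquad e^{-\eta}p_x\le\tilde p_x\le p_x, \tag{6}$$

where $c(y)>0$ does not depend on $x$.

To each pair $(y,u)$ with $0<u\le M\rho(y)$, associate the set $\{\theta:c(y)e^{\langle\theta,\lambda(y)-\bar\lambda\rangle}\ge u\}$. Give the pairs counting measure in $y$ and Lebesgue measure in $u$, for a total mass of $M$. The sets with $\lambda(y)=\bar\lambda$ separate no points, and we discard them. The others are halfspaces.

The halfspaces containing $\theta_x$ have mass at most $\sum_y\tilde p_x(y)\le1$. Those containing exactly one of $\theta_x$ and $\theta_{x'}$ have mass

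$$\big\|\min(\tilde p_x,M\rho)-\min(\tilde p_{x'},M\rho)\big\|_1 .$$

Among the inputs covered by (6), choose a maximal $\eta$-separated set for this distance. Let $T_3=x'$ be a member within distance $\eta$ of the actual input $x$. Lemma 9 and Jensen's inequality give

$$H(T_3|T_1,T_2)\le k(\mathbb EL+3)+Cd\log\frac{5+\mathbb EL}{\eta}.$$

By (6), the function $\Delta=|\min(p_x,M\rho)-\min(p_{x'},M\rho)|$ has sum at most $3\eta$.

**The final decoder.** For $v\ge0$ let $\ell_x(v)=p_x\big(p_x>e^{v+1}\rho\big)$. This function is non-increasing, and

$$\int_0^\infty\ell_x=\sum_yp_x\Big(\log\frac{p_x}\rho-1\Big)_+\le\sum_y\Big(p_x\log\frac{p_x}\rho-p_x+\rho\Big)=i_x . \tag{7}$$

In particular, $\ell_x(v)\le1/2$ for $v\ge2i_x$.

Put $A=\{p_x\le e^{L+1}\rho\}$ and $B=\{p_{x'}\le e^{L+2}\rho\}$. The set $B$ is determined by the messages already sent. On $A\setminus B$ we have $\Delta\ge p_x$, and on $A\cap B$ we have $\Delta=|p_x-p_{x'}|$. Consequently

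$$p_{x'}(B)\ge p_x(A)-3\eta=1-\ell_x(L)-3\eta\ge1/4 .$$

On $B$ we have $M\rho\ge e\,p_{x'}$, so $|\log(p_x/p_{x'})|>\alpha$ implies $\Delta\ge\alpha p_{x'}/2$. Such labels have $p_{x'}(\cdot|B)$-probability at most $24\eta/\alpha\le\alpha^2/16$. Thus (5) holds. By Lemma 7 and (3), a message $T_4$ of conditional rate at most $Cd$ specifies a decoder $q$ with

$$D[q\|p_x]\le-\log\big(1-\ell_x(L)-3\eta\big)+3\alpha\le-\log\big(1-\ell_x(L)\big)+4\alpha .$$

**Distortion.** By monotonicity and (7),

$$\int_{2i_x}^\infty\ell_x^2\le i_x\,\ell_x(2i_x)\le\int_0^{2i_x}\ell_x .$$

Also $-\log(1-\ell)\le\ell+\ell^2$ on $[0,1/2]$. Averaging over $U$,

$$\mathbb E_U\big[-\log(1-\ell_x(L))\big]\le\frac1W\int_{2i_x}^\infty(\ell_x+\ell_x^2)\le\frac1W\int_0^\infty\ell_x\le\frac{i_x}W .$$

The mean dual distortion is therefore at most $I/W+4\alpha$.

**Rate.** By the chain rule, the four messages together cost at most

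$$\frac{kW}2+Cd\Big(I+\log\frac{2+W}\alpha\Big).$$

For $\delta\le1$, take $W=1+I/\delta$ and $\alpha=\delta/(4W)$. Then $I/W+4\alpha=\delta$, and

$$\Phi_d(I,\delta)\le\frac{kI}{2\delta}+Cd\Big(I+\log(2+I/\delta)+\log\frac1\delta\Big). \tag{8}$$

**Removing the last term.** If $I\ge1$, then $\log(1/\delta)\le\log(2+I/\delta)$, and we are done.

Otherwise, replace the label by $m$ conditionally independent copies. The new source still has $d$ features, and its mutual information is at most $mI$. If $q$ is a decoder on $\mathcal Y^m$ and $\bar q$ is the average of its marginals, subadditivity of entropy and convexity give $D[q\|p_x^{\otimes m}]\ge mD[\bar q\|p_x]$. Hence

$$\Phi_d(I,\delta)\le\Phi_d(mI,m\delta).$$

Take $m=\lfloor1/\max(I,\delta)\rfloor$. Then $mI\le1$, $m\delta\le1$ and $1/(m\delta)\le2\max(1,I/\delta)$. Applying (8) to $(mI,m\delta)$ proves the bound. ∎

## Appendix D - The prefix source

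Let $d\ge2$, $n\ge1$ and $0<\varepsilon<1$. The input consists of $k$ independent uniform strings $X_1,\dots,X_k\in\{0,1\}^n$. With probability $1-\varepsilon$ the label is blank. Otherwise it is $(j,l,b)$, where $j\in\{1,\dots,k\}$ and $l\in\{1,\dots,n\}$ are uniform and $b$ is the prefix of $X_j$ of length $l$. Then

$$I(X;Y)=\tfrac12\,\varepsilon(n+1)\log2 . \tag{9}$$

**Approximation with $2k$ features.** For $0<s\le1/3$ and a binary string $b$, put $\xi(b)=\sum_ib_is^i$. Give the blank label weight $1-\varepsilon$, give $(j,l,b)$ weight

$$\frac\varepsilon{kn}\exp\Big(-s^{-2l-1}\big(\xi(x_j)-\xi(b)\big)^2\Big),$$

and normalize. Expanding the square shows that this rule has the form (1), with features $\xi(x_j)$ and $\xi(x_j)^2$ for $j\le k$.

If $b$ is a prefix of $x_j$, then $|\xi(x_j)-\xi(b)|\le2s^{l+1}$. If it is not, then $|\xi(x_j)-\xi(b)|\ge s^l/2$. The rule therefore converges to the prefix rule as $s\to0$.

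Along this limit $I(X;Y)$ is continuous, while $R(\delta)$, $R^*(\delta)$ and $\min\mathcal F^*_\beta$ are lower semicontinuous. To see the latter, take a convergent subsequence of optimal encoders and decoders with $|\mathcal X|+2$ values, and use lower semicontinuity of the divergence. So it suffices to prove lower bounds for prefix sources with $I(X;Y)<I$.

**The trade-off.** Consider a representation with finite dual distortion. Let $l_j(t)$ be the length of the longest prefix of $x_j$ shared by all inputs in the support of $p(x|t)$. Put

$$a(t)=\frac1{kn}\sum_jl_j(t),\qquad a=\mathbb E\,a(T).$$

The value $t$ determines $kn\,a(t)$ input bits. The decoder $q_t$ can give weight only to the blank label and to these shared prefixes. Those labels have total $p_x$-probability $1-\varepsilon(1-a(t))$. Using $D[q\|p]\ge-\log p(\operatorname{supp}q)$ and Jensen's inequality, we obtain

$$I(X;T)\ge a\,kn\log2,\qquad \mathbb E\,D[q_T\|p_X]\ge-\log\big(1-\varepsilon(1-a)\big)\ge\varepsilon(1-a). \tag{10}$$

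**Proof of the lower bound in Theorem 1.** There is nothing to prove for $d=1$. For $d\ge2$, put $\gamma=1-e^{-\delta}$ and $\varepsilon=2\gamma<1$. Let $n$ be the largest integer for which (9) is less than $I$, so that $n\log2\ge I/\gamma-2\log2$.

By (10), distortion at most $\delta$ forces $a\ge1/2$. Hence

$$\Phi_d(I,\delta)\ge\frac{kn\log2}2\ge\frac{kI}{2\gamma}-k .$$

These inequalities are trivial if $n\le0$. Finally, $1/\gamma\ge1/\delta+1/2$. ∎

**Proof of Corollary 2.** For the upper bound, apply Theorem 1 with $\delta=\sqrt{kI/(2\beta)}$.

For the lower bound, take $\varepsilon=\sqrt{2kI/\beta}$ and again the largest $n$ for which (9) is less than $I$. By (10),

$$\min\mathcal F^*_\beta\ge\min(kn\log2,\ \beta\varepsilon)\ge\sqrt{2k\beta I}-2k\log2 .$$

If $n\le0$, the last expression is non-positive and the bound is trivial. ∎

## Appendix E - Proofs for Section 4

**Proof of Theorem 3(i).** In the prefix source, the event that the label is blank is independent of $(X,T)$. Conditioning on it and applying data processing gives $I(T;Y)\le\varepsilon I(X;T)$. Thus

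$$R(\delta)\ge\frac{I(X;Y)-\delta}\varepsilon .$$

Hold (9) at a fixed value in $(\delta,I)$ and let $n\to\infty$. Then $\varepsilon\to0$, and the right side diverges. ∎

**Proof of Theorem 3(ii).** Send $T_1$ and $\sigma$ as in Appendix C, now with $\eta=\delta/2$, and condition on them. By (6), each $\tilde p_x(y)$ is a monotone function of the scalar $\theta_x$.

Using private randomness, couple $X$ with a standard logistic variable $V$ so that $\theta_X$ is a non-decreasing function of $V$. Send $N=\lfloor V/\eta\rfloor$, which has entropy at most $C+\log(1/\eta)$. The logarithm of the logistic density is 1-Lipschitz, so $\Pr(N=j)\le e^\eta\Pr(N=j\pm1)$.

Let $\varphi_j(y)$ be the largest value of $\tilde p_X(y)$ on the event $N=j$. It is at most the conditional mean of $\tilde p_X(y)$ given $N=j+1$ or given $N=j-1$, according to the direction of monotonicity for $y$. Summing over $j$ and $y$ gives $\mathbb E\sum_y\varphi_N(y)\le e^\eta$.

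Use the decoder $q\propto\varphi_N$. Since $p_X\le e^\eta\varphi_N$,

$$\mathbb E\,D[p_X\|q]\le\eta+\mathbb E\log\sum_y\varphi_N(y)\le2\eta=\delta .$$

The three messages cost at most $C(I+1)+2\log(1/\delta)$. ∎

**Proof of Corollary 4.** Let $T$ attain $R(\delta)$. Given $T=t$, the source has the same rule and mutual information $I_t=I(X;Y|T=t)$. By Theorem 1, a further message of rate at most $Cd(1+I_t/\delta)$ achieves conditional dual distortion at most $\delta$. The mean of $I_t$ is at most $\delta$, so the chain rule gives the first claim.

For the second claim, use the prefix source with $n=1$ and $\varepsilon=4\delta/3$. By (9), $I(X;Y)<\delta$. By (10), $R^*(\delta)\ge(k\log2)/4>k/6$. Both strict inequalities persist for the approximating rules with small $s$, and the first gives $R(\delta)=0$.

The last claim follows from Theorems 1 and 3(i), with any fixed $I>\delta$. ∎

**Proof of Theorem 5.** For a distribution $\mu$ on inputs, let $J(\mu)=\mathbb E_{\mu\otimes\mu}D[p_x\|p_{x'}]$. With $\bar p=\mathbb E_\mu p_x$ and $m_x=\mathbb E_{p_x}\lambda$, direct expansion gives

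$$J(\mu)=\mathbb E_\mu\big(D[p_x\|\bar p]+D[\bar p\|p_x]\big)=\mathbb E_\mu\langle\theta,m\rangle-\langle\mathbb E_\mu\theta,\mathbb E_\mu m\rangle . \tag{11}$$

Write $\mu_t=p(x|t)$, and let $r(\delta)$ be the least rate subject to $\mathbb EJ(\mu_T)\le\delta$. The minimum is attained. The function $r$ is finite, convex and non-increasing on $[0,\infty)$, and $r(J)=0$.

Fix $\delta\in(0,J)$ and a subgradient $-\gamma$ of $r$ at $\delta$. An optimal $T$ minimizes $I(X;T)+\gamma\,\mathbb EJ(\mu_T)$ and satisfies $\gamma\,\mathbb EJ(\mu_T)=\gamma\delta$.

Let $\mu$ be one of its posteriors, and let $u$ have mean zero and variance one under $\mu$. For small $\epsilon$, split $\mu$ into the two equally likely posteriors $(1\pm\epsilon u)\mu$. The conditional rate rises by $\epsilon^2/2+o(\epsilon^2)$. By (11), the conditional distortion falls by $\epsilon^2\langle\mathbb E_\mu[u\theta],\mathbb E_\mu[um]\rangle$. Optimality forces

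$$\gamma\,\big\langle\mathbb E_\mu[u\theta],\mathbb E_\mu[um]\big\rangle\le\tfrac12 .$$

Sum this over an orthonormal basis, in $L^2(\mu)$, of the span of the centered coordinates of $\theta$. There are at most $d$ terms. By (11) and Parseval's identity, the inner products add up to $J(\mu)$. Hence $\gamma J(\mu_t)\le d/2$ for every $t$, and averaging gives $\gamma\le d/(2\delta)$.

Integrating this bound on the slope from $\delta$ to $J$ gives $r(\delta)\le\frac d2\log(J/\delta)$. ∎
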